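# Rank Determines the Worst-Case Generalization of In-Context Learning under SVD-Based Weight Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Hu, Yang and Liu (2024) model in-context learning (ICL) with linear attention as implicit gradient descent with Gaussian noise, and bound its generalization error by norms and log-determinants along the trajectory. Their bound generally decays no faster than $N^{-1/2}$ in the sample size $N$. It is infinite when the noise covariance is singular, as it is after pruning.

In this paper we determine the worst-case error in the same model. Let $b\le N/2$ be the shot number, and let $K$ be the sum over layers of the value rank times the key–query rank. For bounded losses, the worst-case expected generalization error is
$$\Theta\Big(\min\Big\{1,\frac{K+\sqrt{bK}}{N}\Big\}\Big).$$
The upper bound needs no condition on the data distribution, the weight norms or the conditioning of the noise. We also prove a version with Gaussian tails and a version for subGaussian losses. The lower bound is attained by linear-attention Transformers for every depth and every choice of ranks.

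## 1 Introduction

A Transformer can adapt to a task from demonstrations in its prompt, and truncating the singular value decomposition (SVD) of its weights sometimes improves its predictions [1, 2]. Yao et al. [1] explain this effect by treating each of the $L$ layers as one noisy gradient step on an implicit parameter $\mathbf W_t$ with $d$ entries. For an $R$-subGaussian loss and positive-definite noise covariances $C_t$, their main result (Theorem 2) reads
$$\widetilde{\mathrm{error}}\le\sqrt{\frac{R^2}{N}\sum_{t=1}^L\mathbb E\Big[d\log\frac{\|\Delta\mathbf W_t\|_F^2\,\|\mathbf I+\mathbf W_{t-1}\|_F^2+\operatorname{tr}C_t}{d}-\operatorname{tr}\log C_t\Big]}.\tag{1}$$
Pruning lowers an upper bound on $\|\Delta\mathbf W_t\|_F$. However, the covariances of a pruned model are singular, and then (1) is infinite. We keep the model of [1] and address two questions.

**What controls generalization?** The sum of the ranks of the $C_t$ suffices. **Theorem 1** gives a distribution-free bound of order $1/N$ for bounded losses. For subGaussian losses, it multiplies the mutual information bound behind (1) by the square root of that quantity, up to an additive term of order $\sqrt{\log N}/N$. **Theorem 2** gives a high-probability bound that keeps the rank term $K/N$, where a parameter count would suggest $\sqrt{K/N}$.

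**Can the bound be improved?** For $b\le N/2$, **Theorem 3** shows that the bounded-loss rate is optimal in the sample size, shot number, depth and all layer ranks simultaneously.

### 1.1 Related Works

**In-context learning and model compression.** The view of attention as gradient descent is developed in [3, 4]. The bounds in [5, 6, 7] concern Transformers learned from training data. Here, as in [1], the weights are fixed and the sample consists of demonstrations.

**Information-theoretic generalization bounds.** Inequality (1) adapts the work of Wang and Mao [8], which builds on Xu and Raginsky [9]. Wang and Mao also give a tighter bound with an anisotropic prior, and a fast-rate bound based on steady-state approximations. Such refinements can decay as $1/N$ on favorable problems. They do not give a distribution-free guarantee: in Example 1 the mutual information is infinite at rank two, even in the individual-sample form of [10]. Fast rates for Langevin dynamics [11, 12] use added isotropic noise, and analyses with virtual noise [13, 14] pay for the sensitivity of the loss.

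**Data-dependent noise and leverage.** The closest analysis is that of Feldman and Steinke [15]. They use average leave-one-out KL stability to study bounded scalar queries, answered with noise proportional to the empirical standard deviation. Their mechanism has a variance floor, and they leave high-probability bounds for it open. We borrow their averaging over the deleted example and combine it with total variation stability [16]. Leverage scores and related quantities are known to govern per-example privacy [17, 18, 19]. To our knowledge, no earlier result gives the sharp rate or our tail bound for adaptive, unbounded vector updates with no variance floor.

## 2 SVD-Based Weight Pruning Makes the Implicit Gradient Noise Low-Rank

Let $\mathbf H_s=(\mathbf h_1,\dots,\mathbf h_N)$ be demonstrations in $\mathbb R^D$. In the linear-attention model of [1], layer $t$ multiplies every token by $\mathbf I+\Delta\mathbf W_t$, where
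$$\Delta\mathbf W_t=\sum_{i=1}^N\mathbf W_V^t\mathbf h_i^{t-1}(\mathbf W_K^t\mathbf h_i^{t-1})^T\mathbf W_Q^t .$$
Hence $\mathbf h_i^t=(\mathbf I+\mathbf W_t)\mathbf h_i$, with $\mathbf W_0=0$ and $\mathbf W_t-\mathbf W_{t-1}=\Delta\mathbf W_t(\mathbf I+\mathbf W_{t-1})$. This increment is the implicit gradient. It is the average over $i$ of $g_t(\mathbf W_{t-1},\mathbf h_i)$, where
$$g_t(\mathbf W,\mathbf h)=N\,\mathbf W_V^t(\mathbf I+\mathbf W)\mathbf h\mathbf h^T(\mathbf I+\mathbf W)^T(\mathbf W_K^t)^T\mathbf W_Q^t(\mathbf I+\mathbf W).\tag{2}$$

**The noise covariance.** Flatten matrices into $\mathbb R^d$ with $d=D^2$, write $W_t$ for the flattened state, and put $g_{t,i}=g_t(W_{t-1},\mathbf h_i)$. For a shot number $1\le b<N$, define
$$G_t=\frac1N\sum_i g_{t,i},\qquad C_t=\frac1{N\beta}\sum_i(g_{t,i}-G_t)(g_{t,i}-G_t)^T,\qquad \beta=\frac{b(N-1)}{N-b}.\tag{3}$$
This is the covariance used in [1]. Always $\beta\ge b$, and $\beta\le2b$ when $b\le N/2$.

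**Lemma 1 (The Rank of the Implicit Gradient Noise).** *Let $r_t^V=\operatorname{rank}\mathbf W_V^t$ and $r_t^{KQ}=\operatorname{rank}((\mathbf W_K^t)^T\mathbf W_Q^t)$. For the gradients (2), every sample and every state,*
$$\operatorname{rank}C_t\le\min\{r_t^Vr_t^{KQ},\ D(D+1)/2,\ N-1\}.$$

The proof is in Appendix A.1. Thus $C_t$ is singular whenever $D\ge2$, and pruning further limits its rank. This raises three questions. (**Q1**) Does singular noise still ensure generalization? (**Q2**) Does it do so with high probability? (**Q3**) How much can pruning gain?

## 3 Theoretical Analysis Results

Section 3.1 fixes the model. Sections 3.2–3.4 answer the three questions, and Section 3.5 draws consequences. All proofs are in the Appendix.

### 3.1 Preliminaries

Let $N\ge2$, and let $\mathbf h_1,\dots,\mathbf h_N$ be i.i.d. from $\mu$. Our upper bounds allow **arbitrary measurable maps** $g_t(w,\mathbf h)\in\mathbb R^d$ in (3). They therefore do not depend on the particular decomposition (2), and they also cover the Gaussian model of SGD in [8]. The standing hypothesis is Assumption 1 of [1].

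**Assumption 1.** $W_0=0$ and
$$W_t=W_{t-1}-\eta G_t+\eta C_t^{1/2}N_t,\qquad t=1,\dots,L,$$
where $\eta\ne0$ and the $N_t\sim\mathcal N(0,\mathbf I_d)$ are independent of each other and of $\mathbf H_s$.

**Generalization error.** For a measurable loss $\ell$, let $L_\mu(w)=\mathbb E_{\mathbf h\sim\mu}\ell(w,\mathbf h)$ and $L_{\mathbf H_s}(w)=\frac1N\sum_i\ell(w,\mathbf h_i)$. Set
$$\mathrm{gap}=L_\mu(W_L)-L_{\mathbf H_s}(W_L),\qquad\widetilde{\mathrm{error}}=\mathbb E[\mathrm{gap}].$$

### 3.2 Generalization Bounds of ICL via the Rank of the Trajectory

**Theorem 1 (The Expected Generalization Error).** *Under Assumption 1, let*
$$\bar K=\sum_{t=1}^L\mathbb E[\operatorname{rank}C_t],\qquad\varepsilon=\min\Big\{1,\ \frac{2(\bar K+\sqrt{\beta\bar K})}{N-1}\Big\}.$$

*(i) If $\ell$ takes values in $[0,1]$, then $|\widetilde{\mathrm{error}}|\le\varepsilon$.*

*(ii) Suppose that $\ell(w,\mathbf h)$ is $R$-subGaussian under $\mu$ for every $w$, and that $I(W_L;\mathbf H_s)<\infty$. With $B=\sqrt{2R^2I(W_L;\mathbf H_s)/N}$,*
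$$|\widetilde{\mathrm{error}}|\le\min\Big\{B,\ \sqrt\varepsilon\,B+R\varepsilon\sqrt{8\log(e/\varepsilon)}\Big\}.$$

The last term is read as $0$ when $\varepsilon=0$. The proof is in Appendix A.3.

**Remark 1 (Answer to Q1).** By the AM–GM inequality, the $t$-th summand in (1) is at least $\mathbb E[d\log(1+\|G_t\|^2/\operatorname{tr}C_t)]$. Fix $b$, $d$ and $L$. If the first-layer gradient has nonzero mean and finite variance, (1) is therefore $\Omega(N^{-1/2})$, even when it is finite. Part (i) gives $O(1/N)$ for every distribution. Part (ii) gives $O(\sqrt{\log N}/N)$ whenever the mutual information is $O(\log N)$. Any estimate of $B$, including those in [1, 8], can be inserted in (ii).

**Example 1 (Infinite information at rank two).** Let $L=1$. Let $g_1(0,\mathbf h)\in\mathbb R^2$ be zero with probability $1/2$ and uniform on the unit circle otherwise. Let $E$ be the set of $(w,\mathbf h)$ for which $w$ and $g_1(0,\mathbf h)$ are nonzero and parallel.

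With probability $2^{-N}$, only $\mathbf h_1$ has a nonzero gradient, and then $(W_1,\mathbf h_1)\in E$ almost surely. But $E$ is null under the product of the marginals. So $I(W_1;\mathbf h_1)=\infty$ for every $N$, while part (i) applies with $\bar K\le2$.

For any $M>0$, the loss $M\mathbf 1_E$ is $0$-subGaussian and has $|\widetilde{\mathrm{error}}|\ge M2^{-N}$. Thus rank alone cannot control all subGaussian losses, which is why $B$ appears in (ii).

### 3.3 High-Probability Generalization Bounds of ICL

**Theorem 2 (The Tails of the Generalization Gap).** *Under Assumption 1, let $\ell$ take values in $[0,1]$. Suppose that $\operatorname{rank}C_t\le k_t$ for every sample and state, and let $K=\sum_tk_t\ge1$. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*
$$|\mathrm{gap}|\le\frac{45}{N}\Big(K+\sqrt{\beta K}+\sqrt{(N+\beta L)\log(4/\delta)}\Big),\tag{4}$$
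$$|\mathrm{gap}|\le160\sqrt{\frac{K\log(e+\beta L/N)+\log(4/\delta)}{N}}.\tag{5}$$

The proof is in Appendix A.4.

**Remark 2 (Answer to Q2).** Suppose that $\beta L\le N$ or $\log(4/\delta)\le K/L$. Then, up to constants, (4) is the rate of Theorem 1 plus $\sqrt{\log(4/\delta)/N}$. That fluctuation occurs even for a loss that ignores $w$. Inequality (5) is useful when $b$ is close to $N$, where the noise is very small.

**Remark 3 (How the proofs work).** A demonstration affects a step according to its leverage score, and the leverage scores of a layer sum to $\operatorname{rank}C_t$. Deleting a demonstration of maximal leverage changes the support of the noise. This has infinite KL cost but bounded total variation cost, which leads to Theorem 1.

For Theorem 2 we delete each demonstration with probability at most $p$. With probability $e^{-O(pK)}$, every layer keeps half of its covariance. An exponential moment of order $p$ turns this cost into an additive $O(K/N)$.

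### 3.4 A Matching Lower Bound for Linear Attention

**Theorem 3 (Optimality for Every Choice of Ranks).** *There is an absolute constant $c>0$ with the following property. Fix $1\le b<N$, $\eta\neq0$, $L$, and positive integers $r_t^V,r_t^{KQ}$. Put $K=\sum_tr_t^Vr_t^{KQ}$. There are a linear-attention Transformer with these ranks and width $\sum_t(2r_t^V+r_t^{KQ})$, a distribution on tokens of norm at most $\sqrt2$, and a $[0,1]$-valued loss that is smooth in $w$, such that under (2) and Assumption 1,*
$$\widetilde{\mathrm{error}}\ge c\min\Big\{1,\frac{K+\sqrt{bK}}N\Big\}.$$

The proof is in Appendix A.5.

**Remark 4 (Answer to Q3).** Take the supremum of $|\widetilde{\mathrm{error}}|$ over widths, weights of the given ranks, distributions and $[0,1]$-valued losses. For $b\le N/2$, Lemma 1 and Theorems 1 and 3 show that it is $\Theta(\min\{1,(K+\sqrt{bK})/N\})$.

For $b>N/2$ the same formula is correct up to a factor $O(\sqrt{\log N})$. To see this, integrate (5), using $\beta\le N^2$ and the fact that $L\le K\le N$ in the nontrivial range.

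### 3.5 Applications of the Rank Bounds

**Clipping rate.** Let $b\le N/2$, and truncate all attention matrices to rank $r=(1-\xi)D$. For every pretrained model, distribution and $[0,1]$-valued loss,
$$|\widetilde{\mathrm{error}}|=O\Big(\frac{(1-\xi)^2D^2L+(1-\xi)D\sqrt{bL}}N\Big).$$
Pruning can also reduce the error itself. Take the instance of Theorem 3 with all ranks equal to $r_0$ and $Lr_0^2\le N$. Truncation to rank $r$ multiplies its actual error by $O(r/r_0)$, for the same distribution and loss.

**Deep and shallow layers.** Pruning layer $t$ changes all later gradients, but it changes only the $t$-th summand of $K$. The worst-case rate therefore treats all depths alike. The depth effect observed in [1] must come from something this rate does not measure, such as the empirical risk or the particular task.

**Other architectures.** Consider multi-head attention with an $m$-dimensional feature map $\phi$, interleaved with arbitrary token-wise maps such as MLPs and normalization. A head sees the demonstrations only through the averages of $\mathbf W_V\mathbf h_i^{t-1}\phi(\mathbf W_K\mathbf h_i^{t-1})^T$ and $\phi(\mathbf W_K\mathbf h_i^{t-1})$.

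Store each layer's averages in a separate block of the state. Then $\mathbf h_i^{t-1}$ is a function of $(W_{t-1},\mathbf h_i)$. If Assumption 1 is imposed on these averages, Theorems 1 and 2 apply with $\bar K\le K=\sum_{\text{layers, heads}}m(\operatorname{rank}\mathbf W_V+1)$.

## 4 Conclusion and Limitation

In the Gaussian implicit-gradient model of ICL, the ranks retained by pruning determine the worst-case generalization error. Four limitations remain.

1. Like (1), our results concern Assumption 1, which is a model of the forward pass.
2. They do not control the empirical risk, which pruning may increase.
3. They are trivial for $K\ge N$, which includes large models with short prompts. Theorem 3 shows that progress there requires more information about the model, data or loss.
4. A factor $\sqrt{\log N}$ remains when $b$ is close to $N$, and we do not know whether the term $\beta L$ in (4) is necessary.

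## References

[1] X. Yao, X. Hu, S. Yang, Y. Liu. Enhancing in-context learning performance with just SVD-based weight pruning: A theoretical perspective. NeurIPS 2024. arXiv:2406.03768.

[2] P. Sharma, J. Ash, D. Misra. The truth is in there: Improving reasoning in language models with layer-selective rank reduction. ICLR 2024.

[3] D. Dai et al. Why can GPT learn in-context? Findings of ACL 2023.

[4] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML 2023.

[5] Y. Li, M. E. Ildiz, D. Papailiopoulos, S. Oymak. Transformers as algorithms: Generalization and stability in in-context learning. ICML 2023.

[6] Z. Gong, X. Hu, H. Tang, Y. Liu. Towards auto-regressive next-token prediction: In-context learning emerges from generalization. arXiv:2502.17024.

[7] M. Sakai, M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297.

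[8] Z. Wang, Y. Mao. Two facets of SDE under an information-theoretic lens. UAI 2024. arXiv:2211.10691.

[9] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

[10] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.

[11] W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT 2018.

[12] J. Negrea et al. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS 2019.

[13] G. Neu, G. K. Dziugaite, M. Haghifam, D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT 2021.

[14] Z. Peng et al. Leveraging flatness to improve information-theoretic generalization bounds for SGD. arXiv:2601.01465.

[15] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.

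[16] R. Bassily et al. Algorithmic stability for adaptive data analysis. STOC 2016.

[17] Y.-X. Wang. Per-instance differential privacy. Journal of Privacy and Confidentiality, 2019.

[18] T. Leemann, M. Pawelczyk, G. Kasneci. Gaussian membership inference privacy. NeurIPS 2023.

[19] V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919.

[20] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. Annals of Mathematics, 2015.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Fix $\mathbf W$ and put $\mathbf B=(\mathbf W_K^t)^T\mathbf W_Q^t(\mathbf I+\mathbf W)$. Every gradient (2) lies in the image of $\mathbf X\mapsto\mathbf W_V^t\mathbf X\mathbf B$. This image has dimension $r_t^V\operatorname{rank}\mathbf B\le r_t^Vr_t^{KQ}$. The gradient is also a linear function of the symmetric matrix $\mathbf h\mathbf h^T$, which gives the second bound. Finally, the $N$ centered gradients sum to zero. ∎

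### A.2 Held-Out Trajectories

Appendices A.2–A.4 are valid for every real $\beta>0$.

Let $\mathcal F_t=\sigma(\mathbf H_s,W_1,\dots,W_t)$ and $r_t=\operatorname{rank}C_t$. Choose $F_t\in\mathbb R^{d\times r_t}$, measurably in $(\mathbf H_s,W_{t-1})$, with $F_tF_t^T=N\beta C_t$. Define $u_{t,i},z_t\in\mathbb R^{r_t}$ by
$$g_{t,i}-G_t=F_tu_{t,i},\qquad W_t=W_{t-1}-\eta\Big(G_t+\frac{F_tz_t}{\sqrt{N\beta}}\Big).$$
Then
$$\sum_iu_{t,i}=0,\qquad\sum_iu_{t,i}u_{t,i}^T=\mathbf I,\qquad z_t\mid\mathcal F_{t-1}\sim\mathcal N(0,\mathbf I_{r_t}).\tag{6}$$

For $J\subsetneq[N]$, let $Q_J$ be the law of the trajectory that uses only the gradients with indices outside $J$. Its drift uses their mean. Its covariance is the sum of their centered outer products, still divided by $N\beta$. Thus $Q_J$ does not depend on $(\mathbf h_i)_{i\in J}$.

Put
$$s_t=\sum_{i\in J}u_{t,i},\qquad M_t=\sum_{i\in J}u_{t,i}u_{t,i}^T,\qquad n=N-|J|.$$
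By (6), a step of $Q_J$ from the state $W_{t-1}$ has law $\mathcal N(m_t,\mathbf I-A_t)$ in the coordinate $z_t$, where
$$m_t=-\frac{\sqrt{N\beta}}n\,s_t,\qquad A_t=M_t+\frac{s_ts_t^T}n\preceq\mathbf I.\tag{7}$$

If $A_t\prec\mathbf I$, let $\Lambda_{J,t}$ be the density of this law with respect to $\mathcal N(0,\mathbf I)$, evaluated at $z_t$. Otherwise let $\Lambda_{J,t}=0$. For $r_t=0$, let $\Lambda_{J,t}=1$. Set $\Lambda_J=\prod_t\Lambda_{J,t}$ and $\Lambda_{[N]}=0$.

At every state, the true transition kernel weighted by $\Lambda_{J,t}$ is at most the held-out kernel. Integrating one step at a time gives, for every measurable $\Psi\ge0$,
$$\mathbb E[\Lambda_J\Psi(W_L,\mathbf H_s)\mid\mathbf H_s]\le\int\Psi(w_L,\mathbf H_s)\,dQ_J.\tag{8}$$

### A.3 Proof of Theorem 1

**Step 1: deleting one demonstration.** Take $J=\{1\}$, and put
$$\gamma=\frac{\beta}{N-1},\qquad\tau_t=\frac N{N-1}\|u_{t,1}\|^2.$$
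By (7), $\tau_t\in[0,1]$. By exchangeability and (6),
$$\sigma:=\mathbb E\sum_t\tau_t=\frac{\bar K}{N-1}.$$

The true and held-out steps differ only in the direction of $m_t$. In that direction they are $\mathcal N(0,1)$ and $\mathcal N(a_t,1-\tau_t)$, with $a_t=\|m_t\|=\sqrt{\gamma\tau_t}$. Let $\zeta_t$ be the corresponding coordinate of $z_t$, with $\zeta_t=0$ if $\tau_t=0$. Dropping the factor $(1-\tau_t)^{-1/2}\ge1$ from the density ratio gives
$$\Lambda_{J,t}\ge e^{a_t\zeta_t-a_t^2/2}\chi_t,\qquad\chi_t=\exp\Big(-\frac{\tau_t(\zeta_t-a_t)^2}{2(1-\tau_t)}\Big),$$
where $\chi_t=0$ if $\tau_t=1$. A Gaussian integral gives
$$\mathbb E[\chi_t\mid\mathcal F_{t-1}]=\sqrt{1-\tau_t}\,e^{-\tau_ta_t^2/2}\ge1-\tau_t-\gamma\tau_t/2.$$

The product $\Xi=\prod_te^{a_t\zeta_t-a_t^2/2}$ satisfies $\mathbb E\Xi=1$ and $\mathbb E[-\log\Xi]=\gamma\sigma/2$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ therefore yields $\mathbb E(1-\Xi)_+\le\sqrt{\gamma\sigma}/2$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,
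$$\mathbb E(1-\Lambda_J)_+\le\tfrac12\sqrt{\gamma\sigma}+\sigma+\tfrac12\gamma\sigma.$$
The left side is also at most $1$. Treating $\gamma\sigma\le1$ and $\gamma\sigma>1$ separately, we obtain
$$\mathbb E(1-\Lambda_J)_+\le\sigma+\sqrt{\gamma\sigma}=\frac{\bar K+\sqrt{\beta\bar K}}{N-1}.\tag{9}$$

**Step 2: bounded losses.** Let $P$ be the law of $(W_L,\mathbf h_1)$, and let $\Pi=P_{W_L}\otimes\mu$. Let $\bar Q$ be the unconditional law of the last held-out iterate. That iterate is independent of $\mathbf h_1$.

Applying (8) to indicators shows that $\mathrm{TV}(P,\bar Q\otimes\mu)\le\mathbb E(1-\Lambda_J)_+$. Taking marginals gives the same bound for $\mathrm{TV}(P_{W_L},\bar Q)$. By (9) and the triangle inequality,
$$v:=\mathrm{TV}(P,\Pi)\le\varepsilon.$$
Exchangeability gives $\widetilde{\mathrm{error}}=\mathbb E_\Pi\ell-\mathbb E_P\ell$, which proves (i).

**Step 3: subGaussian losses.** Let $f(w,\mathbf h)=L_\mu(w)-\ell(w,\mathbf h)$, so that $\widetilde{\mathrm{error}}=\mathbb E_Pf$. Under $\Pi$, the function $f$ is centered and $R$-subGaussian. The Donsker–Varadhan inequality gives, as in [9],
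$$|\mathbb E_\nu f|\le R\sqrt{2\,\mathrm{KL}(\nu\|\Pi)}\quad\text{for every probability measure }\nu\text{ with finite divergence}.\tag{10}$$
Independence of the demonstrations gives $I_1:=\mathrm{KL}(P\|\Pi)\le I(W_L;\mathbf H_s)/N$. Taking $\nu=P$ recovers the known bound $B$.

For the second bound, assume $v>0$, since otherwise the error is zero. Put $\rho=dP/d\Pi$ and $d\nu_\pm=v^{-1}(\rho-1)_\pm\,d\Pi$. These are probability measures, and
$$\widetilde{\mathrm{error}}=v(\mathbb E_{\nu_+}f-\mathbb E_{\nu_-}f).$$
Since $(\rho-1)_-\le1$, we have $\mathrm{KL}(\nu_-\|\Pi)\le\log(1/v)$. For $\rho>1$,
$$(\rho-1)\log(\rho-1)\le(\rho\log\rho-\rho+1)+(\rho-1).$$
The first bracket on the right is nonnegative for all $\rho\ge0$ and has $\Pi$-mean $I_1$. Hence $\mathrm{KL}(\nu_+\|\Pi)\le\log(e/v)+I_1/v$. By (10),
$$|\widetilde{\mathrm{error}}|\le R\sqrt{2vI_1}+Rv\sqrt{8\log(e/v)}.$$
The right side increases with $v\in(0,1]$, which proves (ii). ∎

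### A.4 Proof of Theorem 2

In the next two lemmas, the random set $J$ contains each $i\in[N]$ independently, with probability $p_i\le p<1/3$. The first lemma uses the fact that determinants are affine along rank-one directions, which is also central to [20].

**Lemma 2.** *Consider finitely many families $u_{t,1},\dots,u_{t,N}\in\mathbb R^{r_t}$, each satisfying $\sum_iu_{t,i}u_{t,i}^T=\mathbf I$. Then*
$$\mathbb P\Big(\sum_{i\in J}u_{t,i}u_{t,i}^T\prec\tfrac13\mathbf I\ \text{ for all }t\Big)\ge(1-3p)^{\sum_tr_t}.$$

*Proof.* For $y\in[0,1]^N$, let $\psi_t(y)=\det(\mathbf I-3\sum_iy_iu_{t,i}u_{t,i}^T)$ if this matrix is positive definite, and let $\psi_t(y)=0$ otherwise.

Fix all coordinates except $y_i$, and let $S$ be the matrix at $y_i=0$. If $S$ is not positive definite, then $\psi_t$ vanishes for all $y_i$. Otherwise
$$\psi_t(y)=\det S\cdot(1-3y_iu_{t,i}^TS^{-1}u_{t,i})_+.$$
Thus $\psi_t$ is nonnegative, nonincreasing and convex in each coordinate. Products preserve these three properties. Jensen's inequality, applied one coordinate at a time, gives
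$$\mathbb E\prod_t\psi_t(\mathbf 1_J)\ge\prod_t\psi_t(p_1,\dots,p_N)\ge(1-3p)^{\sum_tr_t}.$$
The product $\prod_t\psi_t(\mathbf 1_J)$ is at most the indicator of the stated event. ∎

**Lemma 3.** *If $u_1,\dots,u_N\in\mathbb R^r$ satisfy $\sum_iu_iu_i^T=\mathbf I$, then*
$$\mathbb E\max_{U\subseteq J}\Big\|\sum_{i\in U}u_i\Big\|^2\le2p^2N+32pr.$$

*Proof.* The maximal norm equals $\sup_{\|v\|\le1}\sum_{i\in J}\langle u_i,v\rangle_+$. For each $v$, this sum has mean at most $p\sqrt N$, by Cauchy–Schwarz.

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle for the map $a\mapsto a_+$ each cost a factor $2$ in $L^2$ [21, Lemma 6.3 and Theorem 4.12]. They give
$$\Big\|\sup_{\|v\|\le1}\Big|\sum_i(\mathbf 1_{i\in J}-p_i)\langle u_i,v\rangle_+\Big|\Big\|_{L^2}\le4\Big(\mathbb E\Big\|\sum_{i\in J}\epsilon_iu_i\Big\|^2\Big)^{1/2}\le4\sqrt{pr}.$$
Finally, $(p\sqrt N+4\sqrt{pr})^2\le2p^2N+32pr$. ∎

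We now prove the theorem.

**Step 1: an exponential inequality.** Fix $0<p\le1/6$ and $\lambda=p/2$. Fix a sign, and let
$$f_i=\pm\big(L_\mu(W_L)-\ell(W_L,\mathbf h_i)\big)\in[-1,1].$$
The trajectory with law $Q_J$ is independent of the i.i.d. demonstrations in $J$. So (8) gives $\mathbb E[\Lambda_J\prod_{i\in J}(1+f_i)]\le1$ for each fixed $J$.

Average this with the weights $\lambda^{|J|}(1-\lambda)^{N-|J|}$. The result is
$$\mathbb E\Big[\prod_i(1+\lambda f_i)\cdot\mathbb E_J\Lambda_J\Big]\le1.\tag{11}$$
Here $\mathbb E_J$ holds the sample and trajectory fixed, and includes each $i$ independently with probability
$$p_i=\frac{\lambda(1+f_i)}{1+\lambda f_i}\le\frac{2\lambda}{1+\lambda}\le p.$$

**Step 2: a lower bound on $\mathbb E_J\Lambda_J$.** Fix the sample and trajectory. Let $\mathcal E$ be the event that $|J|<N/3$ and $M_t\prec\mathbf I/3$ for all $t$. Apply Lemma 2 with the additional scalar family $u_{0,i}=N^{-1/2}$. This gives
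$$\mathbb P_J(\mathcal E)\ge(1-3p)^{K+1}\ge e^{-12pK}.$$

By Cauchy–Schwarz, $s_ts_t^T\preceq|J|M_t$. On $\mathcal E$, (7) therefore gives $A_t\preceq\frac32M_t\preceq\frac12\mathbf I$, and hence $(\mathbf I-A_t)^{-1}\preceq\mathbf I+2A_t\preceq\mathbf I+3M_t$. Since $\det(\mathbf I-A_t)\le1$,
$$\begin{aligned}-\log\Lambda_{J,t}&\le\tfrac12(z_t-m_t)^T(\mathbf I+3M_t)(z_t-m_t)-\tfrac12\|z_t\|^2\\&\le-\langle z_t,m_t\rangle+\tfrac32\|m_t\|^2+3z_t^TM_tz_t.\end{aligned}$$

Define $X\in\mathbb R^N$ by $X_i=\sum_t\langle z_t,u_{t,i}\rangle$, and let $Z=\sum_t\|z_t\|^2$. The factor $\sqrt{N\beta}/n$ in (7) is the same in every layer, and is at most $\frac32\sqrt{\beta/N}$ on $\mathcal E$. Summing over $t=1,\dots,L$ shows that $-\log\Lambda_J\le Y(J)$ on $\mathcal E$, where
$$Y(J)=\frac32\sqrt{\frac\beta N}\sum_{i\in J}|X_i|+\frac{27\beta}{8N}\sum_t\max_{U\subseteq J}\Big\|\sum_{i\in U}u_{t,i}\Big\|^2+3\sum_t\sum_{i\in J}\langle z_t,u_{t,i}\rangle^2.$$

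Harris's inequality [22] states that an increasing and a decreasing function of independent bits have nonpositive covariance. The function $Y$ is increasing and the event $\mathcal E$ is decreasing, so $\mathbb E_J[Y\mid\mathcal E]\le\mathbb E_JY$. Jensen's inequality then gives $\mathbb E_J\Lambda_J\ge\mathbb P_J(\mathcal E)e^{-\mathbb E_JY}$. By (6) and Lemma 3,
$$-\log\mathbb E_J\Lambda_J\le p\Big(12K+\tfrac32\sqrt\beta\,\|X\|+\tfrac{27}4p\beta L+\frac{108\beta K}N+3Z\Big).\tag{12}$$

**Step 3: the Gaussian terms.** Let $x=\log(4/\delta)$. Iterated conditioning gives $\mathbb Ee^{Z/4}\le2^{K/2}$. Hence $Z\le2K+4x$, except with probability $e^{-x}$.

Write $X=X^{(L)}$, where $X^{(t)}=\sum_{j\le t}U_jz_j$ and $U_j$ has rows $u_{j,i}^T$. By (6), $U_j$ has orthonormal columns. So for $0\le a<1/2$,
$$\mathbb E\big[e^{a\|X^{(t)}\|^2}\mid\mathcal F_{t-1}\big]\le(1-2a)^{-k_t/2}\exp\Big(\frac{a\|X^{(t-1)}\|^2}{1-2a}\Big).$$
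Take $a=\alpha_t:=1/(2(L+t))$. Then $\alpha_t/(1-2\alpha_t)=\alpha_{t-1}$ and $(1-2\alpha_t)^{-1}\le e^{1/L}$. Iterating gives $\mathbb Ee^{\|X\|^2/(4L)}\le e^{K/(2L)}$. Hence $\|X\|^2\le2K+4Lx$, except with probability $e^{-x}$.

**Step 4: proof of (4).** Apply Markov's inequality to (11) for both signs, and use (12) and $\log(1+\lambda f_i)\ge\lambda f_i-\lambda^2$. With probability at least $1-4e^{-x}=1-\delta$, the bounds of Step 3 hold and
$$N|\mathrm{gap}|\le\tfrac{27}2p(N+\beta L)+\frac{2x}p+24K+3\sqrt\beta\,\|X\|+\frac{216\beta K}N+6Z.$$

We may assume $x\le N$ and $\sqrt{\beta K}\le N/45$, since otherwise (4) is trivial. Let $\Gamma=\sqrt{(N+\beta L)x}$, so that $\Gamma\ge x$. Choose $p=\frac16\sqrt{x/(N+\beta L)}\le\frac16$. The six terms above are at most, in order,
$$2.25\,\Gamma,\qquad12\,\Gamma,\qquad24K,\qquad4.25\sqrt{\beta K}+6\Gamma,\qquad4.8\sqrt{\beta K},\qquad12K+24\Gamma.$$
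Their sum is at most $45(K+\sqrt{\beta K}+\Gamma)$.

**Step 5: proof of (5).** We may assume $K\le N$. Let $\beta'=\min\{\beta,N/L\}$.

At a given state, the transition laws for $\beta$ and $\beta'$ have the same mean and support. The density of the first with respect to the second is at most $(\beta/\beta')^{k_t/2}$. Thus every event has probability under $\beta$ at most $(\beta/\beta')^{K/2}$ times its probability under $\beta'$.

Apply (4) to the $\beta'$-process, with $x$ replaced by $x+\frac K2\log(\beta/\beta')$, and transfer the failure event. With probability at least $1-\delta$ under $\beta$,
$$|\mathrm{gap}|\le45\Big(2\sqrt{K/N}+\sqrt{\big(2x+K\log(\beta/\beta')\big)/N}\Big).$$
Since $\beta/\beta'\le e+\beta L/N$ and $45(2+\sqrt2)<160$, this proves (5). ∎

### A.5 Proof of Theorem 3

**The Transformer.** Take disjoint unions $\mathcal I=\bigsqcup_t\mathcal I_t$ and $\mathcal J=\bigsqcup_t\mathcal J_t$, with $|\mathcal I_t|=r_t^V$ and $|\mathcal J_t|=r_t^{KQ}$. Tokens are triples $(\mathbf x,\mathbf y,\mathbf o)\in\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$. With $\mathbf P$ denoting coordinate projections, set
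$$\mathbf W_K^t=\mathbf W_Q^t:(\mathbf x,\mathbf y,\mathbf o)\mapsto(\mathbf P_{\mathcal J_t}\mathbf x,0,0),\qquad\mathbf W_V^t:(\mathbf x,\mathbf y,\mathbf o)\mapsto\Big(0,0,-\frac{\mathbf P_{\mathcal I_t}\mathbf y}{\eta N}\Big).$$
These matrices have the required ranks.

Suppose that $\mathbf W$ has the form $(\mathbf x,\mathbf y,\mathbf o)\mapsto(0,0,\mathbf A\mathbf x)$. No weight reads the third block. Hence, for $\mathbf h=(\mathbf x,\mathbf y,\mathbf o)$, the matrix $-\eta g_t(\mathbf W,\mathbf h)$ has the same form, with $\mathbf P_{\mathcal I_t}\mathbf y\mathbf x^T\mathbf P_{\mathcal J_t}$ in place of $\mathbf A$. The noise lies in the span of the gradients, so every $\mathbf W_t$ has this form. From now on, $\mathbf A$ denotes the matrix belonging to $\mathbf W_L$.

**The data and loss.** Let $k=\min\{K,N\}$ and $q=1/(4k)$. Choose $k$ cells $a=(i,j)$ in $\bigcup_t\mathcal I_t\times\mathcal J_t$. Let $\mu$ give mass $q$ to each token $\mathbf h^{(a)}=(\mathbf e_j,\mathbf e_i,0)$, and mass $3/4$ to the zero token.

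Let $\theta_a$ be the empirical frequency of $\mathbf h^{(a)}$. Only one layer writes to cell $a$, so
$$\mathbf A_a\mid\mathbf H_s\sim\mathcal N\big(\theta_a,\ \theta_a(1-\theta_a)/\beta\big).$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\omega=q/b$ and $\alpha=q+\sqrt\omega$. We use the smoothed margin loss
$$\ell(\mathbf W,\mathbf h^{(a)})=1-\Phi\Big(\frac{\mathbf A_a-\alpha}{\sqrt\omega}\Big),\qquad\ell(\mathbf W,0)=0,$$
where $\mathbf A_a$ is the corresponding entry of $\mathbf W$. Then $\mathbb E[\ell(\mathbf W_L,\mathbf h^{(a)})\mid\mathbf H_s]=1-F(\theta_a)$, where
$$F(\theta)=\Phi\Big(\frac{\theta-\alpha}{\sqrt{V(\theta)}}\Big),\qquad V(\theta)=\omega+\frac{\theta(1-\theta)}\beta.$$
Condition on whether $\mathbf h_1=\mathbf h^{(a)}$, and sum over the cells. With $n\sim\mathrm{Bin}(N-1,q)$,
$$\widetilde{\mathrm{error}}=kq(1-q)\,\mathbb E\Big[F\Big(\frac{n+1}N\Big)-F\Big(\frac nN\Big)\Big],\qquad kq(1-q)\ge\frac3{16}.\tag{13}$$

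**The slope of $F$.** Differentiation gives
$$F'(\theta)=\varphi\Big(\frac{\theta-\alpha}{\sqrt V}\Big)\,V^{-3/2}\Big(\omega+\frac{\theta(1-\alpha)+\alpha(1-\theta)}{2\beta}\Big).$$
We have $\sqrt\omega\le1/2$ and $\sqrt\omega\le\alpha\le3/4$, so $\min\{\alpha,1-\alpha\}\ge\sqrt\omega/2$. The last bracket is therefore at least $\omega+\sqrt\omega/(4\beta)$. In particular, $F$ is increasing on $[0,1]$.

By Chebyshev's inequality, $|n-(N-1)q|\le2\sqrt{Nq}$ with probability at least $3/4$. Since $Nq\ge1/4$, on this event every $\theta\in[n/N,(n+1)/N]$ satisfies
$$|\theta-q|\le4\sqrt{q/N}\le\min\{4\sqrt\omega,\ 8q\}.$$
Hence $|\theta-\alpha|\le5\sqrt\omega$. Since $\beta\ge b$, also $\omega\le V(\theta)\le10\omega$. With $c_0=10^{-3/2}\varphi(5)$,
$$F'(\theta)\ge c_0\Big(\frac1{\sqrt\omega}+\frac1{4\beta\omega}\Big)=c_0\Big(2\sqrt{bk}+\frac{bk}\beta\Big)\ge c_0\big(k+\sqrt{bk}\big).$$
The last step uses $b/\beta\ge1-b/N$ and $bk/N\le\sqrt{bk}$.

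Outside the Chebyshev event, the increment in (13) is nonnegative. Therefore
$$\widetilde{\mathrm{error}}\ge\frac{9c_0}{64}\cdot\frac{k+\sqrt{bk}}N\ge\frac{9c_0}{64}\min\Big\{1,\frac{K+\sqrt{bK}}N\Big\}.\qquad∎$$
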